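\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\d{\delta}
\def\ep{\varepsilon}
\def\l{\langle}
\def\r{\rangle}
\def\F{{\mathcal F}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathcal Z}}
\def\N{{\mathcal N}}
\def\Ran{\operatorname{Ran}}
\def\dist{\operatorname{dist}}
\def\diag{\operatorname{diag}}

\begin{document}

\title[Lower bounds for block coordinate descent]{Lower bounds for block coordinate descent with bounded step sizes for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Block coordinate descent solves a linear ill-posed problem $\sum_{i=1}^b A_ix_i=y$ by gradient steps on some of the blocks at a time. Jin and Liu observed that a mismatch between adjacent blocks can spoil the reconstruction of smooth solutions, and called for strategies to overcome it. We show that no choice of the update order and of bounded nonnegative step sizes removes this mismatch. For each $b\ge2$ we give an explicit problem on which every such method that leaves a fixed fraction of the blocks idle in each step has error at least $cb/(b+W)$ after $W$ block updates, even if it is adaptive and averages its iterates. For two blocks and any null sequence we construct a compact injective operator, and a solution satisfying all H\"older source conditions, for which a single step with unequal step sizes on the two blocks makes the error larger than that sequence from some point on. We then determine the worst-case complexity of these methods. Under a source condition of order $\nu\ne1$, root mean square error $\ep$ costs $b\,\ep^{-\max\{1/\nu,1\}}$ block updates, up to constants independent of $b$; for $\nu=1$ a squared logarithm separates the bounds. Random reshuffling with growing step sizes attains the upper bound. With independent uniform sampling, and each step size chosen before its block is drawn, the cost is $b\,\ep^{-\max\{1/\nu,2\}}$.
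\end{abstract}

\maketitle

\section{\bf Introduction}

We study equations
\begin{equation}\label{problem}
Ax:=\sum_{i=1}^b A_ix_i=y
\end{equation}
whose unknown $x=(x_1,\ldots,x_b)\in\X:=X_1\times\cdots\times X_b$ consists of $b\ge2$ blocks. The spaces $X_i$ and $\Y$ are real Hilbert spaces, the operators $A_i:X_i\to\Y$ are linear and bounded, and the range of $A$ need not be closed. The blocks may be the frames of a video or the pieces of an image. We write $B:=A^*A$ and denote by $P_i$ the orthogonal projection of $\X$ onto the $i$-th block. The aim is to recover the minimum-norm solution $x^\dag$ from data $y^\d$ with $\|y^\d-y\|\le\d$. For $\nu>0$ let $\mathcal P_\nu$ be the class of all problems (\ref{problem}) with $b$ blocks such that
\begin{equation}\label{source}
\|A\|\le1,\qquad x^\dag=B^\nu\omega\ \mbox{ for some }\omega\in\X\mbox{ with }\|\omega\|\le1 .
\end{equation}
On this class $n$ steps of the Landweber iteration with exact data give the error $O(n^{-\nu})$, whatever the value of $\nu$, and early stopping gives the optimal order $O(\d^{2\nu/(2\nu+1)})$; see \cite{EHN}.

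A Landweber step applies all the operators $A_i^*$. Block coordinate descent applies only one or a few of them before it updates the residual. In optimization such methods are well understood in terms of the objective value \cite{N,RT,W}, including the effect of the update order \cite{LS,OZ,SY}. For ill-posed problems the objective value does not control the error. Rabanser, Neumann and Haltmeier \cite{RNH} analyzed the cyclic order for operators of tensor product form. Jin and Liu \cite{JL} studied the randomized block coordinate descent (RBCD) method, which draws the blocks independently and uniformly. They proved almost sure weak convergence for general $A$ and strong convergence in the tensor product case. At the end of their paper they report that the method may perform poorly when a smooth solution is cut into blocks artificially. They attribute this to a mismatch between adjacent blocks and call for strategies to overcome it.

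The first remedies one would try are a better order, such as a symmetric, reshuffled or greedy one, better step sizes, several blocks per step, and averaging of the iterates. To treat all of them at once we consider the iteration
\begin{equation}\label{BCD}
x_{k+1,i}^\d=x_{k,i}^\d-\gamma_{k,i}A_i^*(Ax_k^\d-y^\d),\quad i=1,\ldots,b,\qquad x_0^\d=0,
\end{equation}
and omit the superscript when the data are exact. We fix $\bar\gamma\ge1$ and call the array $(\gamma_{k,i})$ a {\it schedule} if $0\le\gamma_{k,i}\le\bar\gamma$ for all $k$ and $i$. The {\it work} of the first $n$ steps is the number of block updates,
$$
W_n:=\#\{(k,i):k<n,\ \gamma_{k,i}>0\}.
$$
For $0<\theta\le1/2$, a schedule is called {\it $\theta$-partial} if for each $k$ at least $\theta b$ of the numbers $\gamma_{k,1},\ldots,\gamma_{k,b}$ are zero. A schedule that updates one block at a time is $\theta$-partial for every such $\theta$. The Landweber iteration is the case $\gamma_{k,1}=\cdots=\gamma_{k,b}$.

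We show that the mismatch cannot be scheduled away. The basic example is the recovery of an affine function on $(-1,1)$ from its first two moments, with the two halves of the interval as blocks. Each step with unequal step sizes on the two halves contributes to a kink at the origin, and later steps cannot cancel this contribution (Proposition \ref{prop:mismatch}). From this example we obtain, for each $b$ and $\nu$, one problem in $\mathcal P_\nu$ on which every $\theta$-partial schedule has error at least $cb/(b+W_n)$, as does every convex combination of its iterates (Theorem \ref{thm:lower}). Since the bound holds for all schedules on the same problem, it covers rules that are random, depend on the data, or even know $x^\dag$. For two blocks we also construct a compact injective operator and an infinitely smooth solution on which every schedule other than a Landweber iteration is slower than a prescribed null sequence (Theorem \ref{thm:single}).

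The rate $b/W_n$ is the right one for $\nu>1$. It is attained by the following algorithm, which takes small steps while the residual is still large.

\begin{algorithm}[Block coordinate descent with growing step sizes]\label{alg}
Choose $T\ge1$, $\mu>0$ and $q>0$, and start from the zero vector with $t_0=0$. For $j=0,1,\ldots$, as long as $t_j<T$:
\begin{enumerate}
\item[(i)] Set $\gamma_j=\frac12\min\{1,\mu(1+t_j)^q\}$ and $t_{j+1}=t_j+\gamma_j$.
\item[(ii)] Draw a list of $b$ indices, independently of the past, either as a uniformly random permutation (reshuffling) or independently and uniformly (independent sampling).
\item[(iii)] Update the listed blocks one after another by (\ref{BCD}), each with step size $\gamma_j$.
\end{enumerate}
\end{algorithm}

Together, the lower and upper bounds give the following orders for the work needed to reach root mean square error $\ep$ on $\mathcal P_\nu$ with step sizes in $[0,\bar\gamma]$ (Theorem \ref{thm:complexity}). The constants do not depend on $b$.
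\begin{center}
\begin{tabular}{ll}
\toprule
Landweber iteration (classical) & $b\,\ep^{-1/\nu}$\\
Best $\theta$-partial schedule, $\nu\ne1$ & $b\,\ep^{-\max\{1/\nu,\,1\}}$\\
Independent sampling, step size chosen before the draw & $b\,\ep^{-\max\{1/\nu,\,2\}}$\\
\bottomrule
\end{tabular}
\end{center}
For $\nu=1$ the bounds in the second row differ by a factor $\ln^2(1/\ep)$.

It is known that randomized coordinate descent need not converge to the minimum-norm solution of an underdetermined system \cite{MNR,R}. We are not aware of an earlier lower bound for the distance to that solution which covers all orders and varying step sizes. The closest arguments concern stochastic gradient methods, which split the data rather than the unknown. Rajput, Lee and Papailiopoulos \cite{RLP} proved a lower bound for all permutation orders with a constant step size, by finding a quantity that increases in every epoch; see also \cite{CLY}. Our proof follows that idea, applied to an adjoint recursion and with an indefinite quadratic function that can handle varying step sizes. That small step sizes can counteract saturation was shown for stochastic gradient descent in \cite{JZZ}. In the upper bound we use the averaging of triangular truncations due to Oswald and Zhou \cite{OZ}, and the symmetry of the averaged sweep, which was exploited in \cite{SLY}.

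Our lower bounds concern the iteration (\ref{BCD}), and not every algorithm built from the $A_i$ and $A_i^*$. For instance, the Landweber iteration can be executed block by block if an old residual is stored, and the extended method of \cite{MNR} adds steps of a different kind.

The lower bounds are proved in Section \ref{sect2}. Section \ref{sect3} analyzes Algorithm \ref{alg} with noisy data, and Section \ref{sect4} combines the results into the complexity theorem.

\section{\bf Lower bounds}\label{sect2}

Throughout this section the data are exact.

\subsection{\bf A model problem}

Let $I_-=(-1,0)$, $I_+=(0,1)$ and $\phi(s)=(1,s)^T$. Let $\Z$ be the eight-dimensional subspace of $L^2((-1,1);\RR^2)$ consisting of the functions that are affine on $I_-$ and on $I_+$. Its two blocks are the restrictions to $I_-$ and $I_+$. We equip $\RR^{2\times2}$ with the Frobenius norm and define
$$
K:\Z\to\RR^{2\times2},\qquad Kz:=\int_{-1}^1\phi(s)z(s)^T\,ds .
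$$
Thus $Kz$ lists the first two moments of both components of $z$. We have $K^*R=R^T\phi$ and $KK^*R=\diag(2,2/3)R$. Hence $\|K\|^2=2$, and $\Ran(K^*)$ consists of the functions that are affine on all of $(-1,1)$. In particular $\phi$ is the minimum-norm solution of $Kz=K\phi$. It is the sum of the orthogonal eigenfunctions $(1,0)^T$ and $(0,s)^T$ of $K^*K$, with eigenvalues $2$ and $2/3$, and $\|\phi\|^2=8/3$.

For the equation $Kz=K\phi$ and step sizes $g_{k,\pm}$, the iteration (\ref{BCD}) reads
\begin{equation}\label{model}
z_{k+1}=z_k-g_{k,\pm}R_k^T\phi\ \mbox{ on }I_\pm,\qquad R_k:=K(z_k-\phi),\qquad z_0=0 .
\end{equation}
We put
$$
h_k:=g_{k,+}+g_{k,-},\qquad w_k:=\tfrac12(g_{k,+}-g_{k,-}),\qquad t_k:=\sum_{l<k}h_l,
$$
and always assume
\begin{equation}\label{small}
g_{k,\pm}\ge0\quad\mbox{and}\quad h_k\le1/2 .
\end{equation}
Then $|w_k|\le h_k/2\le1/4$. The matrices
$$
H_\pm:=\int_{I_\pm}\phi\phi^T ds=\begin{pmatrix}1&\pm1/2\\ \pm1/2&1/3\end{pmatrix}
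$$
have trace $4/3$ and determinant $1/12$, so their eigenvalues lie in $[1/16,4/3]$. The residuals satisfy $R_0=-\diag(2,2/3)$ and $R_{k+1}=G_kR_k$, where
\begin{equation}\label{G}
G_k:=I-g_{k,+}H_+-g_{k,-}H_-=\begin{pmatrix}1-h_k&-w_k\\-w_k&1-h_k/3\end{pmatrix}.
\end{equation}
The eigenvalues of $G_k$ lie in $[1-4h_k/3,\,1-h_k/16]$. We will use the inequalities
\begin{equation}\label{exp}
e^{-2h}\le1-\tfrac54h,\qquad e^{-3h}\le1-\tfrac43h\qquad(0\le h\le\tfrac12),
\end{equation}
which hold at the endpoints and hence by convexity.

\subsection{\bf The mismatch estimate}

The kink of $z_n$ at the origin will be computed from a recursion in the plane. The next lemma says that this recursion never crosses a hyperbola through the origin, and is pushed away from it whenever $w\neq0$.

\begin{lemma}\label{lem:V}
Let $V(\alpha,\beta):=2\alpha-\alpha^2+\beta^2$. Let $0\le h\le1/2$, $|w|\le h/2$ and
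\begin{equation}\label{rec}
\alpha'=(1-h)\alpha-w\beta,\qquad \beta'=(1-h/3)\beta+w(1-\alpha).
\end{equation}
If $V(\alpha,\beta)\ge0$, then $V(\alpha',\beta')\ge e^{-2h}V(\alpha,\beta)+\frac56w^2$.
\end{lemma}

\begin{proof}
Write $V=V(\alpha,\beta)$ and $V'=V(\alpha',\beta')$. Expanding, and using $(1-\alpha)^2-\beta^2=1-V$, we find
\begin{align*}
V'&=2(1-h)\alpha-(1-h)^2\alpha^2+(1-\tfrac h3)^2\beta^2-\tfrac23hw\beta-\tfrac43hw\alpha\beta+w^2(1-V)\\
&=(1-h-w^2)V+\left(w-\tfrac13h\beta\right)^2+h\left[(1-h)\alpha^2-\tfrac43w\alpha\beta+\tfrac13\beta^2\right].
\end{align*}
Since $\frac43|w\alpha\beta|\le\frac13|\alpha\beta|\le\frac12\alpha^2+\frac1{18}\beta^2$, the square bracket is at least $\frac5{18}\beta^2$. Put $u=h\beta/3$. Because $h\ge2h^2$, the last two terms add up to at least
$$
(w-u)^2+5u^2\ge\tfrac56w^2 .
$$
Finally $w^2\le h/8$, so (\ref{exp}) gives $1-h-w^2\ge e^{-2h}$.
\end{proof}

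\begin{proposition}\label{prop:mismatch}
Under (\ref{small}), the iterates (\ref{model}) satisfy
\begin{equation}\label{mismatch}
\|z_n-\phi\|\ge\dist(z_n,\Ran(K^*))\ge\frac1{16}\sum_{k<n}(g_{k,+}-g_{k,-})^2e^{-2t_k}
\end{equation}
for all $n\ge0$, and
\begin{equation}\label{short}
\|z_n-\phi\|\ge1/15\quad\mbox{if }t_n\le1 .
\end{equation}
If at most one block is updated in each step, then
\begin{equation}\label{41}
\|z_n-\phi\|\ge\frac1{41n}\quad\mbox{for all }n\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $n$ and let $\zeta=(0,1)^T$. By (\ref{model}), the slope of $z_n$ on $I_\pm$ is $-\sum_{k<n}g_{k,\pm}R_k^T\zeta$. The matrices $G_k$ are symmetric, so the jump of the slope at the origin is
$$
\kappa=-2\sum_{k<n}w_kR_k^T\zeta=2\diag(2,2/3)\,p_0,\qquad p_0:=\sum_{k<n}w_kG_0\cdots G_{k-1}\zeta .
$$
The vector $p_0$ can be computed backwards from
$$
p_n=0,\qquad p_k=G_kp_{k+1}+w_k\zeta\quad(k=n-1,\ldots,0).
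$$
By (\ref{G}), each of these steps has the form (\ref{rec}). Since $V(p_n)=0$, Lemma \ref{lem:V} shows inductively that $V(p_k)\ge0$ for all $k$ and that
\begin{equation}\label{VQ}
V(p_0)\ge\tfrac56Q,\qquad Q:=\sum_{k<n}w_k^2e^{-2t_k}.
\end{equation}
From $w_k^2\le h_k/8\le(1-e^{-2h_k})/8$ and telescoping we also get $Q\le1/8$.

Write $p_0=(\alpha,\beta)^T$, so that $\kappa=(4\alpha,4\beta/3)^T$, and let $\Delta=\dist(z_n,\Ran(K^*))$. If $f$ is affine, then $z_n-f$ has slopes $\sigma_\pm$ on $I_\pm$ with $\sigma_+-\sigma_-=\kappa$. Therefore
$$
\|z_n-f\|^2\ge\frac{|\sigma_+|^2+|\sigma_-|^2}{12}\ge\frac{|\kappa|^2}{24}=\frac23\alpha^2+\frac2{27}\beta^2 .
$$
It follows that
$$
V(p_0)\le2|\alpha|+\beta^2\le\sqrt6\,\Delta+\tfrac{27}2\Delta^2 .
$$
If $\Delta\le1/32$, the right hand side is at most $3\Delta$, and (\ref{VQ}) gives $\Delta\ge Q/4$. If $\Delta>1/32$, then $\Delta\ge Q/4$ because $Q\le1/8$. This proves (\ref{mismatch}).

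By (\ref{exp}), the eigenvalues of $G_k$ are at least $e^{-3h_k}$. Hence
$$
\sqrt2\,\|z_n-\phi\|\ge\|R_n\|\ge e^{-3t_n}\|R_0\|\ge2e^{-3t_n},
$$
which gives (\ref{short}), and also (\ref{41}) when $t_n\le1$. If at most one block is updated in each step, then $|g_{k,+}-g_{k,-}|=h_k$. For $t_n>1$, (\ref{mismatch}) and the Cauchy--Schwarz inequality then give
$$
\|z_n-\phi\|\ge\frac1{16n}\Big(\sum_{k<n}h_ke^{-t_k}\Big)^2\ge\frac{(1-e^{-t_n})^2}{16n}\ge\frac1{41n}.\qedhere
$$
\end{proof}

Averaging the iterates gains at most a constant factor.

\begin{lemma}\label{lem:avg}
Under (\ref{small}) we have $\|z_n-z_k\|\le16\sqrt2\,\|R_k\|$ for $k\le n$. Moreover, every convex combination $\bar z=\sum_{k=0}^nc_kz_k$ satisfies
$$
\|z_n-\phi\|\le193\,\|\bar z-\phi\| .
$$
\end{lemma}

\begin{proof}
Since $\|R_{k+1}\|\le(1-h_k/16)\|R_k\|$, we have
$$
\|z_{k+1}-z_k\|\le\sqrt2\,h_k\|R_k\|\le16\sqrt2\,(\|R_k\|-\|R_{k+1}\|),
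$$
and the first assertion follows by summation.

In the orthonormal basis $(-1,1)^T/\sqrt2$, $(1,1)^T/\sqrt2$, the matrix $G_k$ has diagonal entries $1-\frac23h_k\pm w_k$ and off-diagonal entries $h_k/3$. All of them are nonnegative. Hence $\Phi_k:=G_{k-1}\cdots G_0$ has nonnegative entries in this basis. The Frobenius norm of a nonnegative $2\times2$ matrix lies between half the sum and the sum of its entries. Using $R_k=-\Phi_k\diag(2,2/3)$, we obtain
$$
\sum_kc_k\|R_k\|\le2\sum_kc_k\|\Phi_k\|\le4\Big\|\sum_kc_k\Phi_k\Big\|\le6\Big\|\sum_kc_kR_k\Big\|\le6\sqrt2\,\|\bar z-\phi\| .
$$
Thus $\|z_n-\bar z\|\le16\sqrt2\sum_kc_k\|R_k\|\le192\|\bar z-\phi\|$.
\end{proof}

\begin{remark}
{\rm
In \cite[Remark 2.5]{JL} it is argued that the RBCD method converges to the minimum-norm solution if its iterates are uniformly bounded. In the model problem with a constant step size $g\in(0,1/2]$, the iterates are uniformly bounded by Lemma \ref{lem:avg}. Yet (\ref{mismatch}) gives $\|z_n-\phi\|\ge g^2/16$ for all $n\ge1$ on every sample path. So this assertion does not hold as stated, and neither does \cite[Theorem 3.4]{JL} for the quadratic penalty. The argument there treats the random limit as measurable with respect to finitely many draws. The tensor product result of \cite{JL} is not contradicted, because in that case the null space of $A$ is a product of subspaces of the blocks.
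}
\end{remark}

\subsection{\bf Many blocks}

We now place a copy of the model problem on every pair of blocks.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every $b\ge2$, $\nu>0$ and $\bar\gamma\ge1$ there is a finite-dimensional problem in $\mathcal P_\nu$, with $\|A\|^2\le1/2$, such that
$$
\|\bar x-x^\dag\|\ge c_0\,\theta^3(6\bar\gamma)^{-\nu}\,\frac b{b+W_n}
$$
for every $\theta\in(0,1/2]$, every $\theta$-partial schedule, every $n\ge0$ and every convex combination $\bar x$ of $x_0,\ldots,x_n$.
\end{theorem}

\begin{proof}
Let $\lambda=1/(4\bar\gamma)$ and $M=b(b-1)/2$. Let $\X$ be the direct sum of $M$ copies of $\Z$, indexed by the pairs $i<j$. The left half of the copy $(i,j)$ belongs to block $i$ and its right half to block $j$. Let $A$ act as $\sqrt\lambda K$ on each copy, and set
$$
x^\dag=aM^{-1/2}(\phi,\ldots,\phi),\qquad a=\tfrac12(6\bar\gamma)^{-\nu}.
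$$
Then $\|A\|^2=2\lambda\le1/2$. The vector $x^\dag$ is a sum of eigenvectors of $B$ with eigenvalues $2\lambda$ and $2\lambda/3=1/(6\bar\gamma)$. Hence (\ref{source}) holds with $\|\omega\|\le\|\phi\|/2<1$.

Put $g_{k,i}=\lambda\gamma_{k,i}\le1/4$ and $\tau_{k,i}=\sum_{l<k}g_{l,i}$. The component $(i,j)$ of $x_k$ is $aM^{-1/2}z_k^{ij}$, where $z^{ij}_k$ is the iteration (\ref{model}) with step sizes $g_{k,i}$ and $g_{k,j}$. For this iteration (\ref{small}) holds and $t_k=\tau_{k,i}+\tau_{k,j}$. With $E_{ij}=E_{ji}:=\|z_n^{ij}-\phi\|$, Lemma \ref{lem:avg} gives
\begin{equation}\label{pairs}
193\,\|\bar x-x^\dag\|\ge a\Big(\frac1M\sum_{i<j}E_{ij}^2\Big)^{1/2}\ge\frac a{b^2}\sum_{i\ne j}E_{ij}.
\end{equation}
Let $F_k:=\{i:\tau_{k,i}<1/2\}$. We distinguish two cases.

Suppose first that $|F_n|>(1-\theta/2)b$. Then $|F_n|\ge2$, and there are at least $|F_n|^2/2\ge b^2/4$ ordered pairs of distinct indices in $F_n$. For each of them $E_{ij}\ge1/15$ by (\ref{short}). Hence $\sum_{i\ne j}E_{ij}\ge b^2/60$.

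Otherwise let $m\le n$ be the first index with $|F_m|\le(1-\theta/2)b$. For each $k<m$, at least $\theta b$ blocks are idle and fewer than $\theta b/2$ blocks lie outside $F_k$. So at least $\theta b/2$ indices $j$ satisfy both $g_{k,j}=0$ and $\tau_{k,j}<1/2$. For such a $j$ and any $i$ with $g_{k,i}>0$, the $k$-th term of the bound (\ref{mismatch}) for $E_{ij}$ is at least $g_{k,i}^2e^{-2\tau_{k,i}}/(16e)$. At most $W_n$ of the numbers $g_{k,i}$ with $k<m$ are nonzero, so the Cauchy--Schwarz inequality gives
$$
\sum_{i\ne j}E_{ij}\ge\frac{\theta b}{32e}\sum_{k<m}\sum_{i=1}^bg_{k,i}^2e^{-2\tau_{k,i}}
\ge\frac{\theta b}{32e\,W_n}\Big(\sum_{i=1}^b\sum_{k<m}g_{k,i}e^{-\tau_{k,i}}\Big)^2 .
$$
The inner sum is at least $1-e^{-\tau_{m,i}}$. This exceeds $1/3$ for all $i\notin F_m$, and there are at least $\theta b/2$ such indices. Therefore $\sum_{i\ne j}E_{ij}\ge\theta^3b^3/(3200\,W_n)$.

In both cases $b^{-2}\sum_{i\ne j}E_{ij}\ge\theta^3b/(3200(b+W_n))$, and (\ref{pairs}) completes the proof.
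\end{proof}

\begin{remark}
{\rm
It is immaterial that $\|A\|<1$ in this example. Add to each block a decoupled scalar unknown with coefficient $1$ and right hand side $0$. Then $\|A_i\|=\|A\|=1$ for all $i$, and the errors are unchanged. The choice $\bar\gamma=2$ therefore covers the step sizes up to $2/\|A\|^2$ used in \cite{JL}, as well as the blockwise step sizes up to $2/\|A_i\|^2$.
}
\end{remark}

\subsection{\bf Injective operators}

The examples above have a null space. Over a finite number of steps, very small singular values have the same effect.

\begin{lemma}\label{lem:inj}
Let $\|A\|^2\le1/2$, $0<\eta\le1/2$ and $A^\eta x:=(Ax,\sqrt\eta\,x)$. Then $A^\eta$ is injective and $\|A^\eta\|\le1$. If $(A,x^\dag)$ satisfies (\ref{source}), then so does $(A^\eta,x^\dag)$. For every schedule, the iterates $x_n^\eta$ for the equation $A^\eta x=A^\eta x^\dag$ satisfy
$$
\|x_n^\eta-x_n\|\le n\eta(1+\bar\gamma)^n\|x^\dag\| .
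$$
\end{lemma}

\begin{proof}
We have $(A^\eta)^*A^\eta=B+\eta I$ and $\|B^\nu(B+\eta I)^{-\nu}\|\le1$, which gives the first assertions. With $\Gamma_k=\sum_i\gamma_{k,i}P_i$,
$$
x_n-x^\dag=-(I-\Gamma_{n-1}B)\cdots(I-\Gamma_0B)x^\dag,
$$
and the same formula holds for $x_n^\eta$ with $B+\eta I$ in place of $B$. All factors have norm at most $1+\bar\gamma$, and corresponding factors differ by at most $\bar\gamma\eta$. The estimate follows by telescoping.
\end{proof}

\begin{theorem}\label{thm:single}
Let $b=2$ and $\bar\gamma\ge1$, and let $(\ep_n)$ be a sequence of positive numbers tending to zero. There are a compact injective operator $A$ with $\|A\|\le1$, a solution $x^\dag\in\bigcap_{\nu>0}\Ran(B^\nu)$ and an integer $n_1$ such that every schedule has the following properties.
\begin{enumerate}
\item[(i)] If $\gamma_{k,1}\ne\gamma_{k,2}$ for at least one $k$, then $\|x_n-x^\dag\|/\ep_n\to\infty$.
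\item[(ii)] If at most one block is updated in each step, then $\|x_n-x^\dag\|\ge\ep_n/n$ for all $n\ge n_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda=1/(4\bar\gamma)$. For $j\ge1$ put $\lambda_j=2^{-j}\lambda$ and $a_j=2^{-j^2}$. Choose integers $1\le n_1<n_2<\cdots$ such that
$$
\ep_n\le\frac{a_j4^{-j}}{100j}\quad\mbox{for all }n\ge n_j,
$$
and then numbers $0<\eta_j\le2^{-j}$ such that
$$
n_{j+1}\eta_j(1+\bar\gamma)^{n_{j+1}}\|\phi\|\le\frac{4^{-j}}{100\,n_{j+1}} .
$$
Let $\X=\bigoplus_{j\ge1}\Z$. The left halves form the first block and the right halves the second. In the notation of Lemma \ref{lem:inj}, define
$$
A=\bigoplus_{j\ge1}(\sqrt{\lambda_j}K)^{\eta_j},\qquad x^\dag=(a_j\phi)_{j\ge1}.
$$
The summands of $A$ are injective and have finite rank, and their norms are at most $1$ and tend to zero. So $A$ is injective and compact. For every $\nu$ we have
$$
\|B^{-\nu}x^\dag\|^2\le\|\phi\|^2\sum_ja_j^2(2\lambda_j/3)^{-2\nu}<\infty .
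$$

Given a schedule, let $z_k^j$ be the iteration (\ref{model}) with step sizes $\lambda_j\gamma_{k,1}$ and $\lambda_j\gamma_{k,2}$. For $n_j\le n<n_{j+1}$ we look only at the $j$-th component of $x_n$ and obtain from Lemma \ref{lem:inj} that
\begin{equation}\label{comp}
\|x_n-x^\dag\|\ge a_j\Big(\|z_n^j-\phi\|-\frac{4^{-j}}{100n}\Big).
\end{equation}
In the situation of (ii), (\ref{41}) shows that the right hand side is at least $a_j/(100n)\ge\ep_n/n$.

For (i), fix $k$ with $\gamma_{k,1}\ne\gamma_{k,2}$ and put $c=\lambda^2(\gamma_{k,1}-\gamma_{k,2})^2e^{-k}/16$. Since $t_k\le k/2$, (\ref{mismatch}) gives $\|z_n^j-\phi\|\ge4^{-j}c$ for all $n>k$ and all $j$. For large $n$, (\ref{comp}) then yields $\|x_n-x^\dag\|\ge a_j4^{-j}c/2\ge50cj\,\ep_n$, and $j\to\infty$ as $n\to\infty$.
\end{proof}

On the same problem the Landweber iteration with step size $1$ has error $O(n^{-\nu})$ for every $\nu$. By (i), this is lost as soon as one step treats the two blocks differently.

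The qualitative obstruction does not require a bound on the step sizes, provided that they are fixed in advance.

\begin{proposition}\label{prop:unbounded}
Let $b=2$, and let $\gamma_{k,i}\ge0$, $k\ge0$, be arbitrary numbers with $\gamma_{k,1}\gamma_{k,2}=0$ for all $k$. Then there is a finite-dimensional problem with $\|A\|\le1$ for which $\liminf_{n\to\infty}\|x_n-x^\dag\|>0$.
\end{proposition}

\begin{proof}
If all step sizes vanish, there is nothing to prove. If they are bounded and not all zero, apply (\ref{mismatch}) to $A=\sqrt\lambda K$ with $\lambda>0$ small. Otherwise we may assume that $\gamma_{k,1}>2$ for some $k$. Let $\lambda=1/\gamma_{k,1}$ and $0<\sigma<1/2$, and take the row vector $A=(\sqrt\lambda,\sqrt\sigma)$ and $y=1$. Step $k$ annihilates the residual, so $x_n=x_{k+1}$ for all $n>k$. The first component of $x_{k+1}$ is a polynomial in $\sigma$, while that of $x^\dag$ is $\sqrt\lambda/(\lambda+\sigma)$. They differ for all but finitely many $\sigma$.
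\end{proof}

\section{\bf Convergence analysis}\label{sect3}

We now analyze Algorithm \ref{alg}, assuming $\|A\|\le1$. The symbols $\gamma_j$ and $t_j$ refer to that algorithm, and $m$ is the first index with $t_m\ge T$. The output is $x_{mb}^\d$ and the work is $mb$. The letter $C$ denotes constants that depend only on $\nu$.

\subsection{\bf Stability of reshuffled sweeps}

Draw a uniformly random permutation of the blocks, write $l\prec i$ if $l$ precedes $i$, and put
$$
L:=\sum_{l\prec i}P_iBP_l,\qquad U(\gamma):=(I+\gamma L)^{-1}.
$$
The inverse exists because $L$ is nilpotent. Suppose that a sweep with exact data and step size $\gamma$ changes the error from $v$ to $v-\Delta$. Then $P_i\Delta=\gamma P_iB(v-\sum_{l\prec i}P_l\Delta)$ for each $i$, that is, $\Delta=\gamma U(\gamma)Bv$. Thus the $j$-th sweep multiplies the error by
$$
S_j:=I-\gamma_jU_j(\gamma_j)B,
$$
where the $U_j$ are independent copies of $U$.

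\begin{lemma}\label{lem:stab}
For all $v\in\X$, $0\le\gamma\le1/2$ and $0\le j\le m$ we have
\begin{equation}\label{stab}
\EE\|(U(\gamma)-I)v\|^2\le\gamma^2\|v\|^2,\qquad \EE\|S_{m-1}\cdots S_jv\|^2\le16\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The operator $H:=L+L^*=B-\sum_iP_iBP_i$ is a difference of two positive contractions, so $\|H\|\le1$. Hence $\l(I+\gamma L)v,v\r\ge\frac34\|v\|^2$ and $\|U(\gamma)\|\le4/3$.

One given index precedes $i$ with probability $1/2$, and two given indices both precede $i$ with probability $1/3$. Expanding $\|P_iLv\|^2$ and summing over $i$, we get a block version of the estimate in \cite{OZ}:
$$
\EE\|Lv\|^2=\tfrac13\|Hv\|^2+\tfrac16\sum_l\|HP_lv\|^2\le\tfrac12\|v\|^2 .
$$
The first estimate in (\ref{stab}) now follows from $U(\gamma)-I=-\gamma U(\gamma)L$.

Reversing the permutation replaces $L$ by $L^*$, so $\bar U(\gamma):=\EE[U(\gamma)]$ is self-adjoint. By the first estimate, $\frac12I\le\bar U(\gamma)\le\frac32I$. Thus the norm defined by $|v|_\gamma^2:=\l\bar U(\gamma)^{-1}v,v\r$ satisfies $\frac23\|v\|^2\le|v|_\gamma^2\le2\|v\|^2$. Since $\|Bv\|^2\le\l Bv,v\r$,
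\begin{equation}\label{contr}
\EE\,|v-\gamma U(\gamma)Bv|_\gamma^2\le|v|_\gamma^2-2\gamma\l Bv,v\r+\tfrac{32}9\gamma^2\|Bv\|^2\le|v|_\gamma^2 .
\end{equation}
For $0\le\gamma\le\gamma'\le1/2$, the identity $U(\gamma)-U(\gamma')=(\gamma'-\gamma)U(\gamma)U(\gamma')L$ gives $\|\bar U(\gamma)-\bar U(\gamma')\|\le\frac43(\gamma'-\gamma)$. Hence $\bar U(\gamma)\le(1+\frac83(\gamma'-\gamma))\bar U(\gamma')$, and taking inverses we obtain
\begin{equation}\label{change}
|v|_{\gamma'}^2\le e^{8(\gamma'-\gamma)/3}\,|v|_\gamma^2 .
\end{equation}
The step sizes $\gamma_j$ are nondecreasing and at most $1/2$. Applying (\ref{contr}) and (\ref{change}) alternately, and using the independence of the sweeps, we conclude that $\EE\|S_{m-1}\cdots S_jv\|^2\le3e^{4/3}\|v\|^2\le16\|v\|^2$.
\end{proof}

\subsection{\bf Error estimates}

We compare the iterates with those of the Landweber iteration. If $s_0,\ldots,s_{k-1}\in[0,1]$ have sum $t$, and $\rho\in\{\nu,\nu+1\}$, the spectral theorem gives
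\begin{equation}\label{spectral}
\Big\|B^\rho\prod_{l<k}(I-s_lB)\Big\|\le\sup_{0\le\lambda\le1}\lambda^\rho e^{-\lambda t}\le C(1+t)^{-\rho}.
\end{equation}

\begin{lemma}\label{lem:error}
Assume (\ref{source}). With reshuffling, Algorithm \ref{alg} satisfies
\begin{equation}\label{errRR}
\big(\EE\|x_{mb}^\d-x^\dag\|^2\big)^{1/2}\le Ct_m^{-\nu}+\sqrt{t_m}\,\d+C\sum_{j<m}\frac{\gamma_j^2}{(1+t_j)^{\nu+1}} .
\end{equation}
With independent sampling it satisfies
\begin{equation}\label{errIID}
\EE\|x_{mb}^\d-x^\dag\|^2\le Ct_m^{-2\nu}+3t_m\d^2+C\sum_{j<m}\frac{\gamma_j^2}{(1+t_j)^{2\nu+2}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $i_k$ be the block updated in step $k$, let $\hat\gamma_k:=\gamma_{\lfloor k/b\rfloor}$ be its step size, and put $\xi:=y^\d-y$.

We begin with reshuffling. Let $v_j=-\prod_{l<j}(I-\gamma_lB)x^\dag$ and $d_j=x_{jb}-x^\dag-v_j$. Then $d_0=0$ and $d_{j+1}=S_jd_j-\gamma_j(U_j(\gamma_j)-I)Bv_j$, so that
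$$
d_m=-\sum_{j<m}\gamma_jS_{m-1}\cdots S_{j+1}(U_j(\gamma_j)-I)Bv_j .
$$
The vectors $v_j$ are deterministic and the sweeps are independent. Minkowski's inequality and Lemma \ref{lem:stab} therefore give
$$
\big(\EE\|d_m\|^2\big)^{1/2}\le4\sum_{j<m}\gamma_j^2\|Bv_j\| .
$$
Together with (\ref{spectral}), this proves (\ref{errRR}) for exact data.

To include the noise, let $u_k=x_k^\d-x_k$ and $r_k=Au_k-\xi$. As in \cite[Lemma 2.1]{JL}, we have $r_{k+1}=(I-\hat\gamma_kA_{i_k}A_{i_k}^*)r_k$. Hence $\|r_{k+1}\|^2\le\|r_k\|^2-\hat\gamma_k\|A_{i_k}^*r_k\|^2$, and $\sum_k\hat\gamma_k\|A_{i_k}^*r_k\|^2\le\d^2$. The step sizes applied to any one block add up to $t_m$. Thus
$$
\|u_{mb}\|^2=\sum_{i=1}^b\Big\|\sum_{k:\,i_k=i}\hat\gamma_kA_i^*r_k\Big\|^2\le t_m\sum_k\hat\gamma_k\|A_{i_k}^*r_k\|^2\le t_m\d^2,
$$
which completes the proof of (\ref{errRR}).

For independent sampling we redefine
$$
v_k=-\prod_{l<k}\Big(I-\frac{\hat\gamma_l}bB\Big)x^\dag,\qquad d_k=x_k^\d-x^\dag-v_k,\qquad r_k=Ad_k-\xi .
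$$
Then $d_{k+1}=d_k-\hat\gamma_kP_{i_k}(A^*r_k+Bv_k)+\hat\gamma_kBv_k/b$. Let $\F_k$ be the $\sigma$-algebra generated by $i_0,\ldots,i_{k-1}$. Given $\F_k$, the vector $d_{k+1}$ has mean $d_k-\hat\gamma_kA^*r_k/b$ and variance at most $2\hat\gamma_k^2(\|r_k\|^2+\|Bv_k\|^2)/b$. Since $2-\hat\gamma_k/b-2\hat\gamma_k\ge3/4$, we obtain
\begin{align*}
\EE[\|d_{k+1}\|^2\,|\,\F_k]&\le\|d_k\|^2+\frac{\hat\gamma_k}b\Big(2\d\|r_k\|-\frac34\|r_k\|^2\Big)+\frac{2\hat\gamma_k^2}b\|Bv_k\|^2\\
&\le\|d_k\|^2+\frac{4\hat\gamma_k}{3b}\d^2+\frac{2\hat\gamma_k^2}b\|Bv_k\|^2 .
\end{align*}
By (\ref{spectral}), $\|Bv_k\|\le C(1+t_j)^{-\nu-1}$ for $k\ge jb$, and $\|v_{mb}\|\le Ct_m^{-\nu}$. Summing over $k<mb$ and using $\|x_{mb}^\d-x^\dag\|^2\le2\|d_{mb}\|^2+2\|v_{mb}\|^2$ gives (\ref{errIID}).
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (\ref{source}). Let $0<\ep\le1$ and $\d\le\ep^{1+1/(2\nu)}$, and put
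$$
T=\ep^{-1/\nu},\qquad \Sigma_q=\int_0^{T+1}(1+t)^{-q}\,dt .
$$
With either of the following choices, Algorithm \ref{alg} satisfies $\EE\|x_{mb}^\d-x^\dag\|^2\le C\ep^2$.
\begin{enumerate}
\item[(i)] Reshuffling with $q=(\nu+1)/2$ and $\mu=\ep/\Sigma_q$. In this case $m\le C\ep^{-\max\{1/\nu,1\}}$ if $\nu\ne1$, and $m\le C\ep^{-1}\ln^2(2+1/\ep)$ if $\nu=1$.
\item[(ii)] Independent sampling with $q=\nu+1$ and $\mu=\ep^2$. In this case $m\le C\ep^{-\max\{1/\nu,2\}}$.
\end{enumerate}
The constant $C$ depends only on $\nu$.
\end{theorem}

\begin{proof}
We have $T\le t_m\le T+1/2$, so $t_m^{-\nu}\le\ep$ and $t_m\d^2\le2\ep^2$. Since $1+t\le\frac32(1+t_j)$ for $t\in[t_j,t_{j+1}]$,
\begin{equation}\label{riemann}
\sum_{j<m}\gamma_j(1+t_j)^{-q}\le(3/2)^q\,\Sigma_q .
\end{equation}
The definition of $\gamma_j$ gives $1\le2\gamma_j(1+\mu^{-1}(1+t_j)^{-q})$. Summing over $j<m$, we get
\begin{equation}\label{count}
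m\le C\,(T+\Sigma_q/\mu).
\end{equation}
In both cases the sum in Lemma \ref{lem:error} is $\sum_{j<m}\gamma_j^2(1+t_j)^{-2q}$. By $\gamma_j\le\mu(1+t_j)^q$ and (\ref{riemann}), it is at most $C\mu\Sigma_q$.

In case (i), $\mu\Sigma_q=\ep$, and (\ref{count}) becomes $m\le C(T+\Sigma_q^2/\ep)$. Here $\Sigma_q\le C$ for $\nu>1$, $\Sigma_q=\ln(2+T)$ for $\nu=1$, and $\Sigma_q^2\le CT^{1-\nu}=C\ep T$ for $\nu<1$. In case (ii), $\Sigma_q\le1/\nu$, so $\mu\Sigma_q\le C\ep^2$ and $m\le C(T+\ep^{-2})$. The assertions follow.
\end{proof}

\section{\bf Complexity}\label{sect4}

Let the data be exact. We define $\N_\nu(\ep)$ as the smallest integer $W$ with the following property: for every problem in $\mathcal P_\nu$ there is a finite, possibly random, $\theta$-partial schedule whose work never exceeds $W$ and whose last iterate satisfies $\EE\|x_n-x^\dag\|^2\le\ep^2$. We define $\N^{\rm ind}_\nu(\ep)$ as the smallest number of steps for which the same accuracy can be reached on every problem in $\mathcal P_\nu$ when step $k$ updates one block $i_k$, the indices are independent and uniform, and the step size in $[0,\bar\gamma]$ is $\F_k$-measurable. In both definitions the method may depend on the problem, although the methods of Theorem \ref{thm:upper} do not.

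\begin{theorem}\label{thm:complexity}
There are positive constants $c_1$, $C_1$ and $\ep_0$, depending only on $\nu$, $\bar\gamma$ and $\theta$, such that for all $b\ge2$ and $0<\ep\le\ep_0$,
\begin{align*}
c_1b\,\ep^{-\max\{1/\nu,1\}}&\le\N_\nu(\ep)\le C_1b\,\ep^{-\max\{1/\nu,1\}}&&\mbox{if }\nu\ne1,\\
c_1b\,\ep^{-1}&\le\N_1(\ep)\le C_1b\,\ep^{-1}\ln^2(1/\ep),\\
c_1b\,\ep^{-\max\{1/\nu,2\}}&\le\N^{\rm ind}_\nu(\ep)\le C_1b\,\ep^{-\max\{1/\nu,2\}}&&\mbox{for all }\nu>0 .
\end{align*}
The same bounds hold if $\mathcal P_\nu$ is restricted to injective operators between finite-dimensional spaces.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}, applied with a small multiple of $\ep$. The bound $\N_\nu(\ep)\ge c_1b/\ep$ follows from Theorem \ref{thm:lower}, which holds on every sample path.

Next we show that every schedule needs work of order $b\,\ep^{-1/\nu}$. Let $\ep$ be so small that $\lambda:=(2\ep)^{1/\nu}\le1/\bar\gamma$. Take $X_i=\RR$, $A=\sqrt\lambda I$ and $x^\dag=2\ep b^{-1/2}(1,\ldots,1)$. Then (\ref{source}) holds and
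$$
\|x_n-x^\dag\|\ge\frac{2\ep}b\sum_{i=1}^b\prod_{k<n}(1-\lambda\gamma_{k,i})\ge2\ep\Big(1-\frac{\lambda\bar\gamma W_n}b\Big).
$$
So accuracy $\ep$ requires a work budget of at least $b/(2\lambda\bar\gamma)$.

For independent sampling it remains to prove the bound $c_1b\,\ep^{-2}$. Let $X_i=\RR$ and $p=\lfloor b/2\rfloor\ge b/3$, and define $(Ax)_l=(x_{2l-1}+x_{2l})/2$ for $l=1,\ldots,p$. Let $\omega$ be the unit vector whose first $2p$ entries equal $(2p)^{-1/2}$, and put $x^\dag=B^\nu\omega=2^{-\nu}\omega$. Let $\Pi$ be the orthogonal projection onto the null space of $A$, and write $\Delta_k=x_{k+1}-x_k$. Because the step size is $\F_k$-measurable, $\EE[\Delta_k|\F_k]\in\Ran(A^*)$. Hence $\Pi x_k$ is a martingale. Each $\Delta_k$ has at most one nonzero entry, which is among the first $2p$. Thus $\|\Pi\Delta_k\|^2=\frac12\|\Delta_k\|^2$ and $|\l\Delta_k,\omega\r|=(2p)^{-1/2}\|\Delta_k\|$. If $\EE\|x_n-x^\dag\|^2\le\ep^2$ with $\ep<2^{-\nu}$, then $n\ge1$ and
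$$
\ep^2\ge\EE\|\Pi x_n\|^2=p\sum_{k<n}\EE\l\Delta_k,\omega\r^2\ge\frac pn\,\EE\l x_n,\omega\r^2\ge\frac pn\,(2^{-\nu}-\ep)^2 .
$$
This gives $n\ge c_1b\,\ep^{-2}$ for small $\ep$.

Finally, the operator $\sqrt\lambda I$ is injective, and the other two operators used above satisfy $\|A\|^2\le1/2$. Suppose that a budget $W$ suffices for accuracy $\ep$ on all injective finite-dimensional problems in $\mathcal P_\nu$. Choose $\eta$ so small that the bound in Lemma \ref{lem:inj} is at most $\ep$ for $n\le W$. A method for $A^\eta$ has at most $W$ steps that update some block, and the same steps reach accuracy $2\ep$ for $A$. Hence the lower bounds persist with other constants.
\end{proof}

\begin{remark}
{\rm
Take $\ep$ of order $\d^{2\nu/(2\nu+1)}$. Theorem \ref{thm:upper} allows noise of level $\d$, and the lower bounds still apply because $y^\d=y$ is admissible. For $\nu>1$, the optimal order of accuracy thus costs $b\,\d^{-2\nu/(2\nu+1)}$ block updates with the best $\theta$-partial schedule, and $b\,\d^{-4\nu/(2\nu+1)}$ with independent sampling. The Landweber iteration needs $b\,\d^{-2/(2\nu+1)}$. Its exponent tends to $0$ as the solution becomes smoother, while the other two grow to $1$ and $2$.
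}
\end{remark}

\section{\bf Conclusions}

With bounded nonnegative step sizes, the mismatch between blocks is a feature of block coordinate descent itself and not of the random order used in \cite{JL}. Reshuffling with growing step sizes reduces the worst-case error for smooth solutions from $(b/W)^{1/2}$, the best order for independent sampling, to $b/W$. No schedule that keeps a fixed fraction of the blocks idle can do better. A strategy that overcomes the mismatch in the worst case must leave this class of methods.

We have not determined the logarithmic factor at $\nu=1$. Nor do we know the complexity when the step sizes may grow without bound as the accuracy increases. Theorem \ref{thm:lower} shows that a worst-case error $O((b/W)^\kappa)$ with $\kappa>1$ would require step sizes at least of order $(W/b)^{(\kappa-1)/\nu}$.

\end{document}
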